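# Boundedness and the sum rule for subdifferentials of Lipschitz vector-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng studied stable error bounds for conic inequalities by means of a Clarke-type subdifferential. They asked whether, for Lipschitz functions between Banach spaces $X$ and $Y$, this subdifferential is locally bounded and the underlying coderivative obeys the sum rule. For all $X$, $Y$ and every ordering cone $C$, we find the best bound, which may be infinite, and show that a generic bounded nonexpansive function attains it at every point. We determine all cones for which the sum rule holds when $\dim X\ne2$, and all Banach lattices for which it holds when $\dim X=2$. For separable $Y$, the rule holds exactly when $C$ has nonempty intrinsic core if $3\le\dim X<\infty$, and exactly when $C$ has nonempty interior if $\dim X=\infty$.

**Mathematics Subject Classification.** 49J52, 49J53, 90C31, 46B40.

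**Keywords and phrases:** Conic inequality; coderivative; sum rule; ordering cone; error bound.

## 1. Introduction

Let $X$ be a Banach space and let $f,g:X\to\mathbb R$ be $L$-Lipschitz near $\bar x$. The Clarke subdifferential satisfies (*cf.* [3])
$$\partial f(\bar x)\subset LB_{X^*}\quad\text{and}\quad \partial(f+g)(\bar x)\subset\partial f(\bar x)+\partial g(\bar x).\tag{1.1}$$
Thus a small Lipschitz perturbation moves the subdifferential only a little. This makes the subdifferential a natural tool for studying the stability of error bounds (see [5, 9]).

Let $Y$ be a Banach space ordered by a closed convex cone $C$. The conic inequality $F(x)\le_CF(\bar x)$, with solution set $\mathcal S$, has an error bound at $\bar x$ if, for some $\tau>0$,
$$d(x,\mathcal S)\le\tau\, d(F(x)-F(\bar x),-C)\quad\text{for all $x$ near }\bar x.\tag{1.2}$$
In 2019, Zheng and Ng [15] analysed the stability of (1.2) through the Clarke coderivative $D_e^*F$ of the epigraph and the associated subdifferential $\partial_CF$ (see Sect. 2). They obtained versions of (1.1) for subsmooth functions, the second one for Asplund spaces and $\operatorname{int}(C)\neq\emptyset$. They left two questions open, before their Proposition 3.4 and after their Proposition 3.8.

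**(Q1)** Is $\partial_CF$ bounded near $\bar x$ whenever $F$ is Lipschitz near $\bar x$?

**(Q2)** In general Banach spaces, do functions $F_1,F_2$ that are Lipschitz near $\bar x$ satisfy
$$D_e^*(F_1+F_2)(\bar x)(y^*)\subset D_e^*F_1(\bar x)(y^*)+D_e^*F_2(\bar x)(y^*)\quad\forall y^*\in C^+\,?\tag{1.3}$$

The second question is phrased in [15] as an equivalent inclusion of normal cones, in a setting where $\operatorname{int}(C)\ne\emptyset$. We consider both questions for arbitrary ordering cones. We say that $(X,C)$ *has the sum rule* if (1.3) holds for all $\bar x$ and all such $F_1,F_2$.

In 1979, Rockafellar [11] proved calculus rules for Clarke normal cones under interiority conditions. Our positive answer to (Q2) for $\operatorname{int}(C)\ne\emptyset$ is an argument of the same kind, and is the easy part of this paper. In 1985, he showed [12] that, in finite dimensions, the Clarke tangent cone to a Lipschitz graph is a subspace. This already answers (Q1) negatively for $C=\{0\}$. Thibault [13] and Papageorgiou [10] developed calculi for operator-valued subdifferentials under additional order hypotheses, and the limiting coderivative calculus in Asplund spaces is presented in [7]. To our knowledge, neither these works nor the later perturbation theory in [4, 16] identifies the cones for which (1.1) extends.

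In Section 3, we give sufficient conditions for (1.3) and use them to remove the Asplund and interior assumptions from ([15], Prop. 3.8). We then construct Lipschitz functions with prescribed tangent derivatives. In Section 4, Theorem 4.1 answers (Q1) with the optimal constant. For separable $Y$ this constant is $1/\gamma_C$, where $\gamma_C$ is the number appearing in the error bound estimates of [15]. Theorems 4.3 and 4.4 show that the answer to (Q2) can change only on passing to dimension $2$, to dimension $3$, or to infinite dimensions. The classification is complete for $\dim X\ne2$. For $\dim X=2$ it is complete for Banach lattices, but not for general cones.

## 2. Preliminaries

Throughout, $X$ and $Y$ are nonzero real Banach spaces and $C\subset Y$ is a closed convex pointed cone. We write $y_1\le_Cy_2$ if $y_2-y_1\in C$. The closed unit ball of $X$ is $B_X$, and $B(x,r)$ is an open ball. The dual cone is $C^+$, and $\mathcal I_{C^+}$ is the set of its unit vectors, which is nonempty since $C\neq Y$.

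The Clarke tangent cone to a set $E$ at $z\in E$ consists of those $w$ such that, whenever $z_n\to z$ in $E$ and $t_n\to0^+$, there are $w_n\to w$ with $z_n+t_nw_n\in E$. Let $F:X\to Y\cup\{\infty_Y\}$ be finite at $\bar x$, and let $T_F$ be the Clarke tangent cone to $\operatorname{epi}_C(F):=\{(x,y):F(x)\le_Cy\}$ at $(\bar x,F(\bar x))$. It is a closed convex cone. As in [15], put
$$D_CF(\bar x)(u):=\{v:(u,v)\in T_F\},$$
$$D_e^*F(\bar x)(y^*):=\{x^*:\langle x^*,u\rangle\le\langle y^*,v\rangle\ \ \forall(u,v)\in T_F\},\qquad\partial_CF(\bar x):=D_e^*F(\bar x)(\mathcal I_{C^+}),$$
$$\gamma_C:=\sup\{r>0:B(y,r)\subset C\text{ for some unit vector }y\}.$$
We use the conventions $\gamma_C=0$ if $\operatorname{int}(C)=\emptyset$, $1/0=d(0,\emptyset)=+\infty$, and $(+\infty)B_{X^*}=X^*$.

For $S\subset Y$, let $U(S):=\bigcap_{s\in S}(s+C)$ be the set of upper bounds of $S$. Let $\kappa:=\operatorname{dens}X$ be the least cardinality of a dense subset of $X$, and define
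$$\beta=\beta(X,C):=\sup\{d(0,U(S)):\ \emptyset\ne S\subset B_Y,\ |S|\le\kappa\}.\tag{2.1}$$
We also need two properties of the order.

**(D)** Every norm-bounded sequence in $C$ has an upper bound.

**(N)** There is $M>0$ such that every countable subset of $C\cap B_Y$ that has an upper bound has one of norm at most $M$.

Property (N) is a countable, isomorphic variant of the condition in Nakano's characterization of the lattices $C_0(\Omega)$ (*cf.* [8, 14]). The intrinsic core $\operatorname{icr}(C)$ is the set of $e\in C$ such that each $c\in C$ satisfies $c\le_Cke$ for some $k>0$.

**Lemma 2.1.** *The following statements hold.*

(i) *The supremum in (2.1) is attained, and $1\le\beta\le1/\gamma_C$. If $\operatorname{dens}Y\le\kappa$, in particular if $Y$ is separable, then $\beta=1/\gamma_C$.*

(ii) *If $d(0,U(S))>0$, there is $y^*\in\mathcal I_{C^+}$ with $\langle y^*,v\rangle\ge d(0,U(S))$ for all $v\in U(S)$.*

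(iii) *If $\operatorname{icr}(C)\ne\emptyset$, then (D) holds. The converse is true if $Y$ is separable.*

*Proof.* (i) The number $d(0,U(S))$ increases with $S$, and the sets allowed in (2.1) are closed under countable unions. Hence the supremum is attained. For $y^*\in\mathcal I_{C^+}$ we have $d(0,U(\{s\}))\ge\langle y^*,s\rangle$, so $\beta\ge1$. The set $U(B_Y)=\{v:v+B_Y\subset C\}$ is at distance $1/\gamma_C$ from $0$, and it equals $U(S)$ whenever $S$ is dense in $B_Y$. This gives the remaining claims.

(ii) We may assume $U(S)\neq\emptyset$. Separate this convex set from $B(0,d(0,U(S)))$ by a unit functional. The functional lies in $C^+$ because $U(S)+C\subset U(S)$.

(iii) Let $e\in\operatorname{icr}(C)$. If no multiple of $e$ bounds $C\cap B_Y$, choose $c_j\in C\cap B_Y$ with $c_j\not\le_C4^je$. For some $k$ we have $\sum_j2^{-j}c_j\le_Cke$. Hence $c_j\le_C2^jke$ for all $j$, a contradiction. Conversely, an upper bound of a dense sequence in $C\cap B_Y$ belongs to $\operatorname{icr}(C)$. □

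For $t>0$ and $y^*\in C^+$, write
$$\Delta F(x,t,u):=\frac{F(x+tu)-F(x)}t,\qquad p_F(u):=\inf\{\langle y^*,v\rangle:v\in D_CF(\bar x)(u)\}.$$
The dependence of $p_F$ on $\bar x$ and $y^*$ is suppressed. Its domain is $Q_F:=\{u:D_CF(\bar x)(u)\ne\emptyset\}$, and
$$D_e^*F(\bar x)(y^*)=\{x^*:x^*\le p_F\}.\tag{2.2}$$

**Lemma 2.2.** *Let $F$ be $L$-Lipschitz near $\bar x$.*

(i) *We have $v\in D_CF(\bar x)(u)$ if and only if*
$$d(v-\Delta F(x,t,u),C)\to0\quad\text{as }(x,t)\to(\bar x,0^+).\tag{2.3}$$

(ii) *For $y^*\in C^+$, the function $p_F$ is sublinear, $p_F\ge-L\|y^*\|\|\cdot\|$, and $D_e^*F(\bar x)(y^*)\ne\emptyset$.*

(iii) *For every $G:X\to Y\cup\{\infty_Y\}$ finite at $\bar x$,*
$$D_CF(\bar x)(u)+D_CG(\bar x)(u)\subset D_C(F+G)(\bar x)(u).$$

*Proof.* Let $(u,v)\in T_F$ and $(x_n,t_n)\to(\bar x,0^+)$. There are $(u_n,v_n)\to(u,v)$ with $v_n-\Delta F(x_n,t_n,u_n)\in C$. The Lipschitz property now gives (2.3).

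Next assume (2.3), and let $(u,w)\in T_G$. Take $t_n\to0^+$ and $(x_n,y_n)\to(\bar x,(F+G)(\bar x))$ in $\operatorname{epi}_C(F+G)$. The points $(x_n,y_n-F(x_n))$ lie in $\operatorname{epi}_C(G)$, so there are $(u_n,w_n)\to(u,w)$ with
$$G(x_n+t_nu_n)\le_Cy_n-F(x_n)+t_nw_n.$$
By (2.3) and the Lipschitz property, there are $v_n\to v$ with $\Delta F(x_n,t_n,u_n)\le_Cv_n$. Hence $(x_n,y_n)+t_n(u_n,v_n+w_n)\in\operatorname{epi}_C(F+G)$, and $(u,v+w)\in T_{F+G}$. The case $G=0$, $w=0$ completes (i), and the general case then gives (iii).

In (ii), the lower bound follows from (2.3), and sublinearity holds because $T_F$ is a convex cone. Nonemptiness follows from (2.2) and the Hahn–Banach sandwich theorem. □

Fix a dense set $\Theta\subset X\times(0,1)$ of cardinality $\kappa$. By continuity of the difference quotients, it suffices to test (2.3) along $\Theta$.

## 3. Lipschitz vector-valued functions

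We begin with two sufficient conditions for (1.3). In the first, only one summand needs to be Lipschitz.

**Proposition 3.1.** *Let $F_1$ be Lipschitz near $\bar x$, with $\partial_CF_1(\bar x)$ bounded. Then (1.3) holds for every $F_2:X\to Y\cup\{\infty_Y\}$ finite at $\bar x$.*

*Proof.* Take $M>0$ with $\partial_CF_1(\bar x)\subset MB_{X^*}$. For $y^*\in\mathcal I_{C^+}$, the set $D_e^*F_1(\bar x)(y^*)$ is nonempty, bounded, and invariant under addition of the cone $D_e^*F_1(\bar x)(0)$. That cone is therefore $\{0\}$. Since $\{0\}\times C\subset T_{F_1}$, the coderivative is empty outside $C^+$. Hence
$$x^*\in D_e^*F_1(\bar x)(y^*)\ \Longrightarrow\ \|x^*\|\le M\|y^*\|.\tag{3.1}$$

Let $W:=\{u:D_CF_1(\bar x)(u)\cap B_Y\ne\emptyset\}$. If $x^*\le1$ on $W$, then by homogeneity the origin minimizes $\|v\|-\langle x^*,u\rangle$ over $T_{F_1}$. The convex sum rule gives $y^*\in B_{Y^*}$ with $x^*\in D_e^*F_1(\bar x)(y^*)$, so $\|x^*\|\le M$ by (3.1). By the bipolar theorem, $M^{-1}B_X\subset\operatorname{cl}(W)$.

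Given $u\neq0$, apply this inclusion to successive remainders. We obtain $(u_k,v_k)\in T_{F_1}$ with
$$\|u-u_1-\dots-u_k\|\le2^{-k}\|u\|,\qquad\|v_k\|\le2^{1-k}M\|u\|.$$
Then $\sum_kv_k\in D_CF_1(\bar x)(u)$. Consequently, for $y^*\in C^+$, the sublinear function $p_{F_1}$ is finite and continuous.

Now let $x^*\in D_e^*(F_1+F_2)(\bar x)(y^*)$. By Lemma 2.2(iii), the origin minimizes $p_{F_1}(u)+\langle y^*,v\rangle-\langle x^*,u\rangle$ over $T_{F_2}$. The convex sum rule gives $x_1^*\le p_{F_1}$ with $x^*-x_1^*\in D_e^*F_2(\bar x)(y^*)$. By (2.2), this proves (1.3). □

Following [15], $F$ is *quasi-subsmooth* at $\bar x$ if for all $\varepsilon,M>0$ there is $\delta>0$ such that
$$\langle x^*,x'-x\rangle\le\langle y^*,F(x')-F(x)\rangle+\varepsilon\|x'-x\|\tag{3.2}$$
for $x,x'\in B(\bar x,\delta)$, $y^*\in\mathcal I_{C^+}$ and $x^*\in D_e^*F(x)(y^*)\cap MB_{X^*}$. It is *$w$-quasi-subsmooth* at $\bar x$ if this is required only for $x=\bar x$.

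**Corollary 3.2.** *Let $F_1,F_2$ have closed epigraphs and be Lipschitz near $\bar x$. If both are quasi-subsmooth (resp. $w$-quasi-subsmooth) at $\bar x$, then so is $F_1+F_2$.*

*Proof.* By ([15], Prop. 3.4), these hypotheses imply that the sets $\partial_CF_k(x)$ are uniformly bounded for $x$ near $\bar x$ (resp. bounded for $x=\bar x$). Proposition 3.1 splits each $x^*\in D_e^*(F_1+F_2)(x)(y^*)$, where $y^*\in\mathcal I_{C^+}$, into uniformly bounded parts $x_k^*\in D_e^*F_k(x)(y^*)$. Add the two inequalities (3.2). □

Thus ([15], Prop. 3.8) needs neither Asplund spaces nor an interior point of $C$.

**Lemma 3.3.** *Let $\dim X<\infty$ and let $F_1,F_2$ be Lipschitz near $\bar x$. Suppose that, for $k=1,2$, the cone $Q_k:=Q_{F_k}$ is polyhedral and $p_{F_k}$ is Lipschitz on $Q_k$ for each $y^*\in C^+$. Then (1.3) holds.*

*Proof.* For large $\Lambda$, the function $q_k(u):=\inf_{w\in Q_k}\{p_{F_k}(w)+\Lambda\|u-w\|\}$ is finite and sublinear, and agrees with $p_{F_k}$ on $Q_k$. If $x^*$ belongs to the left side of (1.3), then $x^*\le q_1+q_2$ on $Q_1\cap Q_2$ by Lemma 2.2(iii). Write $Q^\circ$ for the polar cone of $Q$. The convex sum rule and the Farkas lemma give
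$$x^*\in\partial q_1(0)+\partial q_2(0)+Q_1^\circ+Q_2^\circ.$$
Finally, $\partial q_k(0)+Q_k^\circ\subset D_e^*F_k(\bar x)(y^*)$ by (2.2). □

We turn to constructions. They use the standard logarithmic cut-off
$$\chi_n(s):=\min\{1,\tfrac1n\max\{0,-\ln s\}\},\qquad\chi_n(0):=1,$$
which equals $1$ on $[0,\exp(-n)]$ and $0$ on $[1,\infty)$.

**Lemma 3.4.** *Let $B(a_j,r_j)$, $j\in J$, be pairwise disjoint balls in $X$, and let $n_j\in\mathbb N$. Let $A_j$ be linear operators of norm at most $L$ from $X$ into a Banach space $Z$. Put*
$$\rho_j(x):=\chi_{n_j}(\|x-a_j\|/r_j)(x-a_j),\qquad G:=\sum_jA_j\rho_j.$$
*If neither $x$ nor $x+h$ lies in a ball with $n_j<n$, then*
$$G(x+h)-G(x)\in\operatorname{co}\big(\{0\}\cup\{A_jh:j\in J\}\big)+\tfrac Ln\|h\|B_Z.\tag{3.3}$$

*Proof.* Fix $j$, and let $s:=\|z-a_j\|\le s':=\|z'-a_j\|$. Then
$$\rho_j(z')-\rho_j(z)=\chi_{n_j}(s'/r_j)(z'-z)+\big(\chi_{n_j}(s'/r_j)-\chi_{n_j}(s/r_j)\big)(z-a_j).$$
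The last term vanishes if $s=0$. Otherwise its norm is at most $s\ln(s'/s)/n_j\le\|z'-z\|/n_j$. By symmetry, for all $z,z'$,
$$\rho_j(z')-\rho_j(z)\in[0,1](z'-z)+n_j^{-1}\|z'-z\|B_X.\tag{3.4}$$
This proves (3.3) unless $x$ and $x+h$ lie in two different balls, with indices $j$ and $k$. In that case some point $z=x+\lambda h$ with $0<\lambda<1$ lies in neither, and
$$G(x+h)-G(x)=A_j(\rho_j(z)-\rho_j(x))+A_k(\rho_k(x+h)-\rho_k(z)).$$
Apply (3.4) to both terms. □

Every ball in $X$ contains $\kappa$ pairwise disjoint balls. This is clear for countable $\kappa$. If $\kappa$ is uncountable, a maximal $\frac12$-separated subset of the unit sphere has dense span by the Riesz lemma, and hence has cardinality $\kappa$. In this case the balls can be given a common radius.

The next result is an ordered counterpart of the theorem of Bartl and Fabian [1] that every nonempty compact convex set of matrices is a Clarke Jacobian. We write $\mathcal Au:=\{Au:A\in\mathcal A\}$.

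**Proposition 3.5.** *Let $\mathcal A_1,\mathcal A_2$ be norm-bounded sets of linear operators from $X$ to $Y$, each containing $0$ and of cardinality at most $\kappa$. Then there are Lipschitz functions $F_1,F_2:X\to Y$ such that, for all $u\in X$,*
$$D_CF_k(0)(u)=U(\mathcal A_ku),\qquad D_C(F_1+F_2)(0)(u)=U(\mathcal A_1u)\cap U(\mathcal A_2u).$$
*Moreover, $\|F_k(x)\|\le L\|x\|^2$ for some $L$ and all $x$.*

*Proof.* Let $I$ be the disjoint union of $\mathcal A_1$ and $\mathcal A_2$, and fix a unit vector $e\in X$. The balls $W_n:=B(2^{-n}e,4^{-n-1})$, $n\geq1$, are disjoint. Inside $W_n$ choose disjoint balls $B(a_{i,n},r_{i,n})$, $i\in I$, and define $\rho_{i,n}$ using $\chi_n$.

Given any family $(A_i)_{i\in I}$ that includes $0$ and has norms at most $L$, put $G:=\sum_{i,n}A_i\rho_{i,n}$. By Lemma 3.4, $G$ is Lipschitz. On $W_n$ we have $\|G(x)\|\le L4^{-n-1}\le L\|x\|^2$, and $G$ vanishes elsewhere.

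A small neighbourhood of $0$ meets only balls $W_n$ with large $n$. So (3.3) shows that the distance from $\Delta G(x,t,u)$ to $\operatorname{co}\{A_iu:i\in I\}$ tends to $0$ as $(x,t)\to(0,0^+)$. On the other hand, $a_{i,n}\to0$ as $n\to\infty$, and $\Delta G(a_{i,n},t,u)=A_iu$ for small $t$. Lemma 2.2(i) therefore gives
$$D_CG(0)(u)=U(\{A_iu:i\in I\}).$$
Define $F_k$ by using the operators of $\mathcal A_k$ on their own indices and $0$ on the others. Then $F_1+F_2$ corresponds to the union of the two families. □

**Corollary 3.6.** *Let $S\subset B_Y$ satisfy $|S|\le\kappa$ and $U(S)=\emptyset$. Let $P_1,P_2\subset X^*$ be weak\*-closed convex cones. Suppose that either $S\subset C$ or both $P_k$ are subspaces. Then there are Lipschitz $F_1,F_2:X\to Y$ such that, for all $y^*\in C^+$,*
$$D_e^*F_k(0)(y^*)=P_k,\qquad D_e^*(F_1+F_2)(0)(y^*)=\overline{P_1+P_2}^{\,w^*}.$$

*Proof.* Let $Q_k\subset X$ be the polar of $P_k$. The open half-spaces $\{x^*>0\}$, $x^*\in P_k\cap B_{X^*}$, cover $X\setminus Q_k$. Since $X$ has a base of cardinality $\kappa$, a set $E_k\ni0$ of at most $\kappa$ such functionals suffices. Put
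$$\mathcal A_k:=\{\langle x^*,\cdot\rangle s:x^*\in E_k,\ s\in S\}.$$
If $u\in Q_k$, then $0\in\mathcal A_ku\subset-C$, so $U(\mathcal A_ku)=C$. If $u\notin Q_k$, then $\mathcal A_ku$ contains a positive multiple of $S$, so $U(\mathcal A_ku)=\emptyset$. Proposition 3.5 gives $T_{F_k}=Q_k\times C$ and $T_{F_1+F_2}=(Q_1\cap Q_2)\times C$. Now take polars. □

Closed convex cones in the plane are polyhedral, so a different construction is needed there.

**Corollary 3.7.** *Let $(a_n)$ and $(c_n)$ be norm-bounded sequences in $Y$, where $(c_n)$ has no upper bound. Let $y^*\in C^+$ and*
$$\varphi(t):=\inf\{\langle y^*,v\rangle:\ v\in C,\ a_n-tc_n\le_Cv\ \ \forall n\}.$$
*If $\varphi(0)<\infty$ and $\inf_{t>0}(\varphi(t)-\varphi(0))/t=-\infty$, then $(\mathbb R^2,C)$ does not have the sum rule.*

*Proof.* Let $\mathcal A_1$ consist of $0$ and the maps $u\mapsto u_1a_n-u_2c_n$. Let $\mathcal A_2$ consist of $0$ and the maps $u\mapsto\pm u_2c_n$. For the functions given by Proposition 3.5,
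$$p_{F_1}\ge0,\qquad p_{F_1}(1,t)=\varphi(t),\qquad D_e^*F_2(0)(y^*)=\{0\}\times\mathbb R.$$
Also, $p_{F_1+F_2}$ equals $p_{F_1}$ on the line $u_2=0$ and $+\infty$ off it. Hence $(\varphi(0),0)\in D_e^*(F_1+F_2)(0)(y^*)$. If (1.3) held, we would have $(\varphi(0),b)\in D_e^*F_1(0)(y^*)$ for some $b$. Then $\varphi(t)\ge\varphi(0)+bt$ for all $t$, contrary to the assumption. □

## 4. Main results

We first answer (Q1). Let $\mathcal X$ be the complete metric space of bounded $1$-Lipschitz functions from $X$ to $Y$, with the uniform metric. The category argument below follows the idea of Borwein and Wang [2], who showed that real-valued nonexpansive functions generically have maximal Clarke subdifferentials.

**Theorem 4.1.** *Let $\beta$ be defined by (2.1).*

(i) *If $F$ is $L$-Lipschitz on an open set $V$, with $L>0$, then $\partial_CF(x)\subset\beta LB_{X^*}$ for all $x\in V$.*

(ii) *There are $y^*\in\mathcal I_{C^+}$ and a residual set of $F\in\mathcal X$ such that*
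$$\partial_CF(x)=D_e^*F(x)(y^*)=\beta B_{X^*}\quad\forall x\in X.$$

*Consequently, (Q1) has a positive answer if and only if $\beta<\infty$. For separable $Y$, this means $\operatorname{int}(C)\ne\emptyset$, and the best bound is $L/\gamma_C$.*

*Proof.* (i) We may assume $\beta<\infty$. For a unit vector $u$, let
$$S:=\{L^{-1}\Delta F(z,t,u):(z,t)\in\Theta,\ z\in V,\ z+tu\in V\}\subset B_Y.$$
By Lemma 2.2(i), $LU(S)\subset D_CF(x)(u)$. Hence $\langle x^*,u\rangle\le L\,d(0,U(S))\le L\beta$ for every $x^*\in\partial_CF(x)$.

(ii) By Lemma 2.1, choose $S$ attaining (2.1), and $y^*\in\mathcal I_{C^+}$ with $y^*\ge\beta$ on $U(S)$. If $\kappa$ is countable, write $S$ as an increasing union of nonempty finite sets $S_k$. Otherwise put $S_k:=S$. In both cases, any ball contains disjoint balls of a common radius indexed by $S_k$.

Let $\mathcal G_k$ consist of those $F\in\mathcal X$ with the following property: for all $x\in X$ and $s\in S_k$, there are $b\in B(x,1/k)$ and $r\in(0,1/k)$ such that
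$$\|\Delta F(b,r,u)-s\|\le1/k\quad\text{for all unit vectors }u.$$
We show that the interior of $\mathcal G_k$ is dense.

Fix $F\in\mathcal X$ and $n>3k$. Let $\{a_j\}$ be a maximal $(2/n)$-separated subset of $X$. Define $\rho_j$ as in Lemma 3.4, with $r_j=1/n$ and $n_j=n$, and put $\pi(x):=x-\sum_j\rho_j(x)$. By (3.3), $\pi$ is $(1+1/n)$-Lipschitz. It moves points by at most $1/n$ and is constant on each ball $V_j:=B(a_j,\exp(-n)/n)$. Thus $G:=\frac n{n+1}F\circ\pi$ belongs to $\mathcal X$ and is constant on each $V_j$.

In each $V_j$ choose disjoint balls $B(b_{j,s},r)$, $s\in S_k$, with $r$ independent of $j$ and $s$. Set
$$\widetilde G(x):=G(x)-\sum_{j,s}\max\{0,r-\|x-b_{j,s}\|\}\,s.$$
This function is $1$-Lipschitz on the closure of each small ball, and equals $G$ outside their union. Splitting a segment where it leaves the small balls containing its endpoints shows that $\widetilde G\in\mathcal X$. Moreover,
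$$\|\widetilde G-F\|_\infty\le(2+\|F\|_\infty)/n,\qquad\Delta\widetilde G(b_{j,s},r,u)=s\quad\text{for }\|u\|=1.$$
For every $x$ there is $j$ with $\|x-b_{j,s}\|<3/n$ for all $s\in S_k$. Hence every element of $\mathcal X$ within $r/(2k)$ of $\widetilde G$ lies in $\mathcal G_k$. Letting $n\to\infty$ proves the density claim.

Let $F$ belong to the residual set $\bigcap_k\mathcal G_k$. For every $x$ and every unit $u$, each $s\in S$ is a limit of quotients $\Delta F(b_k,r_k,u)$ with $(b_k,r_k)\to(x,0^+)$. Thus $D_CF(x)(u)\subset U(S)$ by (2.3), and $\beta B_{X^*}\subset D_e^*F(x)(y^*)$ by (2.2). Part (i) gives the reverse inclusions. □

Proposition 3.9 of [15] says that a perturbation leading to a $w$-quasi-subsmooth function reduces $d(0,\partial_CF(\bar x))$ by at most the size of the perturbation. For general Lipschitz perturbations, the factor $\beta$ appears.

**Corollary 4.2.** (i) *Let $\beta<\infty$, let $F$ be finite at $\bar x$, and let $H$ be $L$-Lipschitz near $\bar x$. Then*
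$$d(0,\partial_C(F+H)(\bar x))\ge d(0,\partial_CF(\bar x))-\beta L.$$

(ii) *Let $X=Y$ and let $F$ be the identity, so that $\beta=1/\gamma_C$ and $d(0,\partial_CF(x))=1$. For every $L>0$ with $L\ge\gamma_C$, there is an $L$-Lipschitz $H$ such that $0\in\partial_C(F+H)(x)$ for all $x$.*

*Proof.* Part (i) follows from Theorem 4.1(i) and Proposition 3.1. For (ii), take $y^*$ and a function $G$ from Theorem 4.1(ii), and put $H:=LG$. By (2.3), $D_C(F+H)(x)(u)=u+LD_CG(x)(u)$. Hence
$$D_e^*(F+H)(x)(y^*)=y^*+L\beta B_{X^*}\ni0.\qquad\square$$

If $L<1$ in (ii), then $F+H$ has a $(1-L)^{-1}$-Lipschitz inverse, so (1.2) still holds with $\tau=(1-L)^{-1}$. In this example the condition $0\notin\operatorname{cl}(\partial_CF(\bar x))$ of [15] has Lipschitz radius exactly $\gamma_C$, while the error bound survives every perturbation with Lipschitz constant below $1$.

We next answer (Q2).

**Theorem 4.3.** *If $\operatorname{int}(C)\ne\emptyset$, then $(X,C)$ has the sum rule for every $X$. For an arbitrary ordering cone $C$, the following statements hold.*

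(i) *If $\dim X=1$, then $(X,C)$ has the sum rule.*

(ii) *If $\dim X<\infty$, then (D) is sufficient for the sum rule. It is also necessary if $3\le\dim X<\infty$.*

(iii) *If $\dim X=\infty$, then $(X,C)$ has the sum rule if and only if $\beta(X,C)<\infty$.*

*For separable $Y$, the conditions in (ii) and (iii) are $\operatorname{icr}(C)\ne\emptyset$ and $\operatorname{int}(C)\ne\emptyset$, respectively.*

*Proof.* If $\beta<\infty$, the sum rule follows from Theorem 4.1(i) and Proposition 3.1. This proves the first assertion and the sufficiency in (iii). The last assertion follows from Lemma 2.1.

(i) A convex cone in a line is polyhedral, and a finite positively homogeneous function on it is Lipschitz. Apply Lemma 3.3.

(ii) Assume (D). Let $F$ be Lipschitz near $\bar x$ and let $v\in D_CF(\bar x)(u)$. For $(x,t)\in\Theta$ near $(\bar x,0)$, choose $c_{x,t}\in C$ with
$$\|v-\Delta F(x,t,u)-c_{x,t}\|\le d(v-\Delta F(x,t,u),C)+t.$$
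These vectors form a countable norm-bounded set, so they have an upper bound $w$. Therefore $d(w-v+\Delta F(x,t,u),C)\to0$ as $(x,t)\to(\bar x,0^+)$, first along $\Theta$ and then without restriction. Since
$$\Delta F(x,t,-u)=-\Delta F(x-tu,t,u),$$
we obtain $w-v\in D_CF(\bar x)(-u)$. Thus $Q_F$ is a subspace. A finite sublinear function on a finite-dimensional space is Lipschitz, so Lemma 3.3 applies.

Conversely, suppose that $\dim X\ge3$ and (D) fails. Then some countable $S\subset C\cap B_Y$ has no upper bound. In a three-dimensional subspace of $X^*$ take
$$P_1:=\{(a,b,c):a,c\ge0,\ b^2\le ac\},\qquad P_2:=\mathbb R(1,0,0).$$
The sum $P_1+P_2$ contains $(0,1,1/n)$ for every $n$, but not $(0,1,0)$. By Corollary 3.6, the sum rule fails.

(iii) Suppose $\beta=\infty$. By Lemma 2.1(i), some $S\subset B_Y$ with $|S|\le\kappa$ has no upper bound. Every infinite-dimensional Banach space contains a normalized basic sequence $(e_n)$ (see [6], Vol. I). Put
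$$V_1:=\overline{\operatorname{span}}\{e_{2n}:n\geq 1\},\qquad V_2:=\overline{\operatorname{span}}\{e_{2n}+n^{-1}e_{2n+1}:n\geq1\}.$$
Comparing coordinates gives $V_1\cap V_2=\{0\}$, so $V_1^\perp+V_2^\perp$ is weak\*-dense in $X^*$. If $x^*=x_1^*+x_2^*$ with $x_k^*\in V_k^\perp$, then
$$|\langle x^*,ne_{2n}\rangle|=|\langle x_2^*,e_{2n+1}\rangle|\le\|x_2^*\|\quad\forall n.$$
By the uniform boundedness principle, some $x^*\in X^*$ has no such decomposition. Corollary 3.6 with $P_k=V_k^\perp$ shows that the sum rule fails. □

In two variables, (D) is no longer necessary.

**Theorem 4.4.** *Let $\dim X=2$ and let $Y$ be a Banach lattice with positive cone $C$. Then $(X,C)$ has the sum rule if and only if (N) holds.*

*Proof.* Assume (N), and let $F$ be $L$-Lipschitz near $\bar x$, with $L>0$. In a Banach lattice, (2.3) reads $\|(\Delta F(x,t,u)-v)^+\|\to0$. We claim that
$$D_CF(\bar x)(u')\subset D_CF(\bar x)(u)+2ML\|u-u'\|B_Y\quad\forall u,u'\in Q_F.\tag{4.1}$$
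Let $u\ne u'$, $v\in D_CF(\bar x)(u)$ and $v'\in D_CF(\bar x)(u')$. For $(x,t)\in\Theta$ near $(\bar x,0)$, put
$$b_{x,t}:=\big((\Delta F(x,t,u)\wedge v)-v'\big)^+.$$
These countably many vectors are bounded above by $(v-v')^+$. After shrinking the neighbourhood, we also have
$$\|b_{x,t}\|\le\|(\Delta F(x,t,u')-v')^+\|+L\|u-u'\|\le2L\|u-u'\|.$$
By (N), they have an upper bound $w$ with $\|w\|\le2ML\|u-u'\|$. Then
$$\Delta F(x,t,u)-(v'+w)\le_C\Delta F(x,t,u)-(\Delta F(x,t,u)\wedge v)=(\Delta F(x,t,u)-v)^+.$$
The right side tends to $0$, so $v'+w\in D_CF(\bar x)(u)$. This proves (4.1).

By (4.1), $p_F$ is Lipschitz on $Q_F$. Moreover, $Q_F$ is closed. Indeed, each $u\in\operatorname{cl}(Q_F)$ is the limit of points $u_k\in Q_F$ with $\sum_k\|u_{k+1}-u_k\|<\infty$. By (4.1) we can select a Cauchy sequence $v_k\in D_CF(\bar x)(u_k)$, and its limit lies in $D_CF(\bar x)(u)$. A closed convex cone in the plane is polyhedral, so Lemma 3.3 gives the sum rule.

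Now suppose that (N) fails. For each $j\geq1$ there is a countable set $S_j\subset C\cap B_Y$ with $4^j\le d(0,U(S_j))<\infty$. Take $v_j\in U(S_j)$, and take $y_j^*$ from Lemma 2.1(ii). Put
$$y^*:=\sum_j2^{-j}y_j^*,\qquad m_j:=2^j\|v_j\|,\qquad e:=\sum_jv_j/m_j.$$
Then $m_je\in U(S_j)$. Since $U(S_j)\subset C$,
$$\langle y^*,v\rangle\ge2^j\quad\forall v\in U(S_j).\tag{4.2}$$
Enumerate $\bigcup_jS_j$ as $(c_n)$. By (4.2), this sequence has no upper bound.

By Kakutani's theorem (see [6], Vol. II), the ideal $\{y:|y|\le_C\lambda e\text{ for some }\lambda\}$ is lattice isomorphic to the space of continuous functions on a compact Hausdorff space $\Omega$, with $e$ corresponding to $1$. Using this identification, define
$$a_n:=\frac{c_n}{1+c_n}.$$
Since $0\le a_n\le e$, the sequence $(a_n)$ is norm-bounded in $Y$, and the function $\varphi$ of Corollary 3.7 is finite at $0$.

Fix $j$ and put $t_j:=(1+m_j)^{-2}$. The function
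$$\psi(s):=\frac s{1+s}-t_j\min\{s,m_j\}$$
is continuous, nonnegative and nondecreasing on $[0,+\infty]$. Let $v$ be any upper bound of $(a_n)$, and let $w:=v\wedge e$. Then $h:=w/(1-w)$ is a continuous function from $\Omega$ to $[0,+\infty]$, and $h\ge c_n$ for all $n$. Hence $g:=\min\{h,m_j\}$ belongs to $U(S_j)$, and
$$w-t_jg=\psi\circ h\ge\psi\circ c_n\ge\max\{0,a_n-t_jc_n\}\quad\forall n.$$
By (4.2),
$$\varphi(t_j)\le\langle y^*,w-t_jg\rangle\le\langle y^*,v\rangle-2^jt_j.$$
Taking the infimum over $v$ gives $\varphi(t_j)\le\varphi(0)-2^jt_j$. By Corollary 3.7, the sum rule fails. □

The lattice assumption cannot be dropped from Theorem 4.4.

**Example 4.5.** Let $Y$ be the space of compact self-adjoint operators on a real Hilbert space with orthonormal basis $\{e_{j,n}:j\ge1,\ n\ge0\}$. Let $C$ be the cone of positive operators. Then (N) holds, but $(\mathbb R^2,C)$ does not have the sum rule.

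To verify (N), let $v\in C$. Choose a finite-rank orthogonal projection $P$ such that $R:=I-P$ satisfies $\|RvR\|\le1$. Every $c\in C\cap B_Y$ with $c\le_Cv$ satisfies
$$c\le_C2PcP+2RcR\le_C2P+2RvR,$$
and the last operator is compact with norm at most $2$.

For the second assertion, write $[\xi]:=\langle\xi,\cdot\rangle\xi$. For $j,n\ge1$, put
$$a_{j,n}:=2^{-j}\big(\tfrac12[e_{j,0}]-[e_{j,0}+2^{-j}e_{j,n}]\big),\qquad c_{j,n}:=[e_{j,n}],$$
and let $\langle y^*,v\rangle:=\sum_j2^{-j}\langle ve_{j,0},e_{j,0}\rangle$. The family $(c_{j,n})$ has no compact upper bound, while $v_0:=\sum_j2^{-j-1}[e_{j,0}]$ bounds all $a_{j,n}$.

Let $v\in Y$ be any upper bound of $(a_{j,n})$. Test $a_{j,n}\le_Cv$ on the vector $2^{-j}e_{j,0}-e_{j,n}$ and let $n\to\infty$. Compactness of $v$ gives $\langle ve_{j,0},e_{j,0}\rangle\ge2^{-j-1}$. Hence $\varphi(0)=\langle y^*,v_0\rangle$.

The inequality $\frac12[\xi-\eta]\le_C[\xi]+[\eta]$ gives $a_{j,n}\le_C8^{-j}c_{j,n}$. So $v_0$ with its $j$th term deleted is admissible in the definition of $\varphi(8^{-j})$. It follows that
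$$\frac{\varphi(8^{-j})-\varphi(0)}{8^{-j}}\le-2^{j-1},$$
and Corollary 3.7 applies. □

**Remark.** Each of the thresholds occurs for a familiar cone.

| Ordered space | The sum rule holds exactly when |
|---|---|
| Infinite-dimensional $L^p(\mu)$, $1\le p<\infty$ | $\dim X=1$ |
| $c_0$ | $\dim X\le2$ |
| $\mathbb R^{k+l}$ with $C=\mathbb R^k_+\times\{0\}$, $l\ge1$ | $\dim X<\infty$ |
| Bounded, countably supported functions on an uncountable set | $X$ is separable |

In the first row, the supremum of $k$ disjoint positive unit vectors has norm $k^{1/p}$, so (N) and (D) both fail. In $c_0$, truncating an upper bound at $1$ gives (N), while the unit vectors violate (D). The third cone, which describes mixed equality and inequality constraints, has nonempty intrinsic core and empty interior. In the last space, with the supremum norm, a countable subset of the unit ball is bounded above by an indicator function, but uncountably many coordinate vectors have no upper bound. That cone has empty interior, so separability of $Y$ cannot be omitted from the descriptions by $\operatorname{int}(C)$ in Theorems 4.1 and 4.3.

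By Proposition 3.5, all our counterexamples to (1.3) are Fréchet differentiable at the reference point, with derivative zero. We have not characterized the sum rule when $\dim X=2$, the space $Y$ is not a Banach lattice, and (D) fails.
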